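# Optimal Round Complexity with Global Min-Consensus in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several parameter-free decentralized algorithms use two communication interfaces: vectors travel between neighbors over a mesh, while a low-rate channel returns the network-wide minimum of a scalar. So far, the channel has served to agree on a stepsize. This paper shows that it changes the complexity of the problem. Suppose that the channel needs $\tau$ rounds to carry a vector, and that a network-wide sum takes $T\ge\tau$ rounds. We give a randomized algorithm that minimizes a smooth, strongly convex sum with condition number $\kappa$ in $\mathcal O((T+\sqrt{T\tau\kappa})\log(1/\varepsilon))$ rounds, for small $\varepsilon$. It requires no function or network constant. On a ring of $m$ agents, the leading factor drops from $m\sqrt\kappa$, which is optimal without the channel, to $m^{1/4}\tau^{3/4}\sqrt\kappa$. On time-varying graphs, the dependence on the inverse spectral gap $\chi$ drops from $\chi$ to $\sqrt\chi$. For $\kappa\ge T/\tau$, we prove matching lower bounds for linear-span methods, on *every* static graph and on worst-case time-varying graphs.

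## 1 Introduction

Consider $m>1$ agents, linked by a mesh network, that must jointly solve

$$\min_{x\in\mathbb R^n} f(x):=\sum_{i=1}^m f_i(x), \tag{P}$$

where the smooth convex loss $f_i$ is private to agent $i$, and $f$ is strongly convex. Below, $\kappa$ is the condition number, $d_{\mathcal G}$ the diameter of the graph, and $\chi$ the inverse spectral gap of the gossip matrix.

**Parameter-free decentralized methods:** Kuruzov, Scutari and Gasnikov [14] gave the first linearly convergent method for (P) that needs no problem constants. Each agent backtracks on its own loss, and a *global min-consensus* selects the smallest stepsize. They justify this step by multi-interface hardware: WiFi carries vectors to neighbors, and LoRa carries a scalar to everyone. Their worst-case rate is $\mathcal O(\chi\kappa\log(1/\varepsilon))$. Later work covers composite losses [6] and attains the same rate without line-search [7]. These papers regard the global step as an overhead, and each offers a variant that avoids it.

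**Optimal methods over a mesh:** With known constants and no global channel, the optimal round complexity is $\sqrt{\chi\kappa}\log(1/\varepsilon)$ in terms of the spectral gap [21, 13], and $d_{\mathcal G}\sqrt\kappa\log(1/\varepsilon)$ in terms of the diameter [21]. On time-varying graphs it is $\chi\sqrt\kappa\log(1/\varepsilon)$, so the network term cannot be accelerated [12]. See [23] for lower bounds with non-uniform losses.

**Networks with two interfaces:** A shared bus is known to speed up the computation of a single sum or maximum, to about $m^{1/3}$ rounds on a square grid [4] and about $\sqrt m$ rounds on any graph [1]. In optimization, gossip has been interleaved with exact global averages [8], and point-to-point links with limited bandwidth have been analyzed in [22]. These works do not give the complexity of (P) with a mesh and one shared low-rate channel.

**Open questions and challenges:** What is the best rate in the communication model of [14], and can it be reached without tuning? The bounds of [21, 12] do not answer this, because the channel can carry a vector, slowly, over any distance. On a ring, with $\tau$ fixed, the mesh alone costs $m\sqrt\kappa$ rounds and the channel alone costs $\sqrt{m\kappa}$. Nesterov's method with the fast sums of [1] also costs $\sqrt{m\kappa}$. We show that the answer is $m^{1/4}\sqrt\kappa$.

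**Major contributions:**

1. *A faster parameter-free algorithm:* The proposed method computes network-wide sums only occasionally. Between two sums, min-consensus samples an agent in proportion to the change of its gradient, and that agent broadcasts. The factor multiplying $\sqrt\kappa$ becomes the *geometric mean* of the cost of a sum and the cost of a broadcast (Theorem 7).

2. *Optimality on every graph:* We identify a packing parameter $R\le\min(d_{\mathcal G},\lceil\sqrt{2m\tau}\rceil)$ that replaces the diameter and the spectral gap, and prove a matching lower bound (Theorem 10).

3. *Acceleration over time-varying graphs:* The same method attains a $\sqrt\chi$ dependence, which is again optimal (Theorem 11).

The table lists the factors multiplying $\log(1/\varepsilon)$, for large $\kappa$ and $\tau\le T$.

| | Ring | Static graph | Time-varying graphs |
|---|---|---|---|
| Parameter-free [14, 7] | $m^2\kappa$ | $\chi\kappa$ | – |
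| Tuned, mesh only [21, 13, 12] | $m\sqrt\kappa$ | $\min(d_{\mathcal G},\sqrt\chi)\sqrt\kappa$ | $\chi\sqrt\kappa$ |
| This paper, parameter-free | $m^{1/4}\tau^{3/4}\sqrt\kappa$ | $\sqrt{R\tau\kappa}$ | $\sqrt{\chi\tau\kappa\log m}$ |

### 1.1 Notation and paper organization

Vector norms are Euclidean. Bold capitals stack the agents' vectors, as in $\mathbf V=[v_1,\dots,v_m]^\top$, and $\|\mathbf V\|_1:=\sum_i\|v_i\|$. A quantity is *public* if all agents hold the same copy of it. We write

$$D_i(u,y):=f_i(u)-f_i(y)-\langle\nabla f_i(y),u-y\rangle,\qquad D:=\textstyle\sum_iD_i .$$

The symbols $\mathcal O,\Omega,\Theta$ hide universal constants only. Sec. 2 gives the model, Sec. 3 the algorithm, and Sec. 4 the upper and lower bounds. Sec. 5 treats time-varying graphs. Proofs are in the appendix.

## 2 Problem Setup

**Assumption 1.** **(i)** *Each $f_i$ is convex and $L_i$-smooth on $\mathbb R^n$, and $f$ is $\mu$-strongly convex, with $\mu>0$.* **(ii)** *Agent $i$ can evaluate $f_i$ and $\nabla f_i$, and no other loss.*

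Set $L:=\sum_iL_i$ and $\kappa:=L/\mu$. When all losses share the same constants, as in [14], $\kappa$ is their common condition number. In general it depends on the average of the $L_i$, rather than on their maximum.

The agents start from a public point $x^0$. Let $x^\star$ solve (P), and define

$$r_0:=\frac1\mu\sum_i\|\nabla f_i(x^0)\|\ \ge\ \|x^0-x^\star\| .$$

For $\varepsilon\in(0,1/2]$, we call $x$ an *$\varepsilon$-solution* if $\|x-x^\star\|\le\varepsilon r_0$.

**Definition 2** (Round). *In one round, each agent may send one vector of $\mathbb R^n$ and $\mathcal O(1)$ scalars to its neighbors. The agents may also run $b\ge1$ global min-consensus steps. In such a step, each agent submits an element of $\mathbb R\cup\{+\infty\}$, and all learn the minimum. We set $\tau:=\lceil n/b\rceil$.*

The model of [14, Algorithm 1] is the case $b=1$. Arithmetic is exact, and agents may draw private random numbers. They know $n$ and $b$, but not $m$, $\mu$, any $L_i$, or any graph parameter. Until Sec. 5, the mesh is a static, undirected, connected graph $\mathcal G$.

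**Definition 3** (Hybrid radius). *Let $P(r)$ be the largest number of agents whose pairwise distances exceed $r$. The hybrid radius of $\mathcal G$ is*

$$R:=\min\{r\in\{1,2,\dots\}:\ \tau\,(P(r)-1)\le r\}.$$

Since $P(d_{\mathcal G})=1$, we have $R\le d_{\mathcal G}$. If $P(r)\ge2$, the balls of radius $\lfloor r/2\rfloor$ around the points of a packing are disjoint, and each has at least $r/2$ agents. Then $P(r)\le 2m/r$. Therefore

$$R\le\min\big(d_{\mathcal G},\lceil\sqrt{2m\tau}\,\rceil\big). \tag{1}$$

For $\tau=1$, $R$ is within a constant factor of the burning number of $\mathcal G$ [5].

## 3 Algorithm Design

A constant number of min-consensus steps suffices to compute a maximum, to test whether a condition holds at all agents, to elect an agent through random labels, or to draw a public random number. We build three further routines. They depend on a *budget* $B\in\{1,2,4,\dots\}$, and may publicly report a *failure* when $B$ is too small.

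**Broadcast:** This routine makes one agent's vector public. If $B\ge\tau$, the sender submits its coordinates to the channel while the others submit $+\infty$. If $B<\tau$, the vector is flooded over the mesh for $2B$ rounds, and a failure is reported unless everyone has received it. The cost is $\mathcal O(\min(B,\tau))$ rounds.

**Aggregate:** Given $\mathbf V$, this routine returns a public vector $c$ and private residuals $\mathbf E=[e_1,\dots,e_m]^\top$ such that

$$c+\sum_ie_i=\sum_iv_i,\qquad \|\mathbf E\|_1\le\tfrac13\|\mathbf V\|_1 . \tag{2}$$

For nonnegative scalar inputs $a_i$, we write $\texttt{Total}(a_i):=3c/2$. By (2), this number lies in $[\sum_ia_i,\ 2\sum_ia_i]$.

**Definition 4** (Aggregation time). *A network has aggregation time $T\ge1$ if the following holds for every budget $B$. After a setup of $\mathcal O(B\log m)$ expected rounds, each call of* `Aggregate` *takes $\mathcal O(B)$ rounds and either satisfies (2) or reports a failure. If $B\ge T$, the setup,* `Aggregate` *and* `Broadcast` *never fail.*

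**Lemma 5.** *Every static connected graph has aggregation time $R$, through routines that use no knowledge of the graph.*

**Sample:** Given $\mathbf V$, the agents run three min-consensus steps. In each, agent $i$ submits a fresh exponential random variable of rate $\|v_i\|$, or $+\infty$ if $v_i=0$. Let $\zeta_1,\zeta_2,\zeta_3$ be the minima. The agent $I$ that attained $\zeta_1$ broadcasts

$$\texttt{Sample}(\mathbf V):=\frac{2}{\zeta_1+\zeta_2+\zeta_3}\cdot\frac{v_I}{\|v_I\|}.$$

If the minima are infinite, the output is $0$.

**Lemma 6.** *The vector $\xi=\texttt{Sample}(\mathbf V)$ satisfies $\mathbb E\,\xi=\sum_iv_i$ and $\mathbb E\|\xi\|^2=2\|\mathbf V\|_1^2$.*

**States and certificates:** A *state* is a triple $Z=(u,g,\mathbf E)$, with $u$ and $g$ public, such that

$$g+\sum_ie_i=\nabla f(u). \tag{3}$$

Its *certificate* is the public number $\psi(Z):=\|g\|+\texttt{Total}(\|e_i\|)$, which is computed once and stored with the state. By (3) and strong convexity,

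$$\mu\|u-x^\star\|\le\|\nabla f(u)\|\le\psi(Z). \tag{4}$$

Each agent also stores the largest curvature $\ell_i$ that it has observed. The method is given in Algorithm 1, and its inner loop in Algorithm 2. A *run* is the part of the execution with a fixed $B$. A *phase* is the part of a run with a fixed $J$.

---

**Algorithm 1**

**Data:** $x^0\in\mathbb R^n$. Set $B=1$. Whenever a failure is reported, double $B$ and go to (S.0).

**(S.0) New run:** Execute the setup, and set $k=\lceil B/\tau\rceil$ and $J=1$. An elected agent $j$ with $\nabla f_j(x^0)\ne0$ broadcasts $x'=x^0-\nabla f_j(x^0)$. (If there is none, $x^0=x^\star$.) Set

$$\ell_i=\frac{\|\nabla f_i(x')-\nabla f_i(x^0)\|}{\|x'-x^0\|},\qquad M=2\,\texttt{Total}(\ell_i).$$

Record the state with $u=x^0$, $g=0$ and $e_i=\nabla f_i(x^0)$.

**(S.1) New phase:** Let $Z$ be the recorded state with the smallest certificate. Set $\Gamma=kJ^2\psi(Z)^2$.

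**(S.2) Stage:** Compute $Z^+=\texttt{Stage}(Z,M,J,k)$, and then $S=\texttt{Total}(\ell_i)$.

**(S.3) Backtracking:** If $S>M$, reject $Z^+$, set $M\leftarrow2S$ and $\Gamma\leftarrow2\Gamma$, and go to (S.2).

**(S.4) Progress test:** Set $Z\leftarrow Z^+$, record $Z$, and set $\Gamma\leftarrow\Gamma/2$. If $\psi(Z)^2\le\Gamma$, go to (S.2). Otherwise double $J$ and go to (S.1).

**Output (at any time):** the point $u$ of the recorded state with the smallest certificate.

---

**Algorithm 2** $\texttt{Stage}((u,g,\mathbf E),M,J,k)$

Set $z=u$. For each *epoch* $j=0,\dots,J-1$, let $\theta_j=\frac2{j+3}$ and $\eta_j=\frac{j+2}{32M}$, and do the following.

1. For $t=1,\dots,k$:
   - (a) Set $\bar z=z-\eta_jg$ and $y^t=(1-\theta_j)u+\theta_j\bar z$.
   - (b) Each agent sets, with the convention $0/0=0$,
   $$v_i^t=\nabla f_i(y^t)-\nabla f_i(u)+e_i,\qquad \ell_i\leftarrow\max\Big(\ell_i,\frac{\|\nabla f_i(y^t)-\nabla f_i(u)\|^2}{2D_i(u,y^t)}\Big).$$
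   - (c) Set $z\leftarrow\bar z-\eta_j\,\texttt{Sample}(\mathbf V^t)$.
2. Draw a public $t\in\{1,\dots,k\}$ uniformly. Set $(c,\mathbf E)\leftarrow\texttt{Aggregate}(\mathbf V^t)$, $u\leftarrow y^t$ and $g\leftarrow g+c$.

Return $(u,g,\mathbf E)$.

---

Since $\sum_iv_i^t=\nabla f(y^t)-g$, step 2 preserves (3).

### 3.1 Discussion

**On the division of labor:** An epoch consists of $k$ broadcasts and one aggregation, and $k$ is chosen so that both parts cost $\mathcal O(B)$ rounds. The broadcasts reduce the number of epochs from order $\sqrt\kappa$ to order $1+\sqrt{\kappa/k}$. The aggregation may be crude, because its residuals are sampled together with the gradient changes and so cause no bias.

**On the backtracking:** The usual descent test involves the point reached *after* a random draw, and conditioning on its outcome would bias the estimator. Our analysis needs only the curvature in step 1(b), which is observed *before* the draw. The $\ell_i$ never decrease within a run, so a single test in (S.3) validates the whole stage.

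**On the origin of the ingredients:** Snapshots come from SVRG [10], their coupling with momentum from [2, 25], and the use of a predicted gradient in accelerated averaging from [11]. Identity (3) is a form of gradient tracking [9]. Estimating sums by minima of exponentials [19] and sampling by gradient norm [24] are known techniques. The curvature ratio appears in [16], and restarts tested on gradient norms in [20]. Lemma 5 follows the cluster-then-broadcast scheme of [4, 1].

## 4 Convergence Results

**Theorem 7.** *Let Assumption 1 hold, and let the network have aggregation time $T$. For every $\varepsilon\in(0,1/2]$, the output of Algorithm 1 is an $\varepsilon$-solution from some round $N_\varepsilon$ onward, where*

$$\mathbb E\,N_\varepsilon=\mathcal O\Big(\big(T+\sqrt{T\min(T,\tau)\,\kappa}\big)\log\frac{mT\kappa}{\varepsilon}\Big).$$

Lemma 5 and (1) give the following consequence.

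**Corollary 7.1.** *On every static connected graph,*

$$\mathbb E\,N_\varepsilon=\mathcal O\Big(\big(R+\sqrt{R\min(R,\tau)\,\kappa}\big)\log\frac{m\kappa}\varepsilon\Big). \tag{5}$$

*In particular, $\mathbb E\,N_\varepsilon=\mathcal O\big((\sqrt{m\tau}+m^{1/4}\tau^{3/4}\sqrt\kappa)\log(m\kappa/\varepsilon)\big)$, whatever the topology.*

There are two regimes.

**(1) Fast channel, $\tau<d_{\mathcal G}$:** Here $\tau\le R\le d_{\mathcal G}$, and the leading factor is $\sqrt{R\tau\kappa}$. It is smaller than the mesh-only factor $d_{\mathcal G}\sqrt\kappa$ by at least $\sqrt{d_{\mathcal G}/\tau}$.

**(2) Slow channel, $\tau\ge d_{\mathcal G}$:** Here $R=d_{\mathcal G}$, and (5) is the classical tuned rate. With $b=1$, this regime is $n\ge d_{\mathcal G}$.

For the lower bound, we add the channel to the standard linear-span model [3, 21].

**Definition 8** (Span methods). *Let $x^0=0$. Agent $i$ holds a subspace $\mathcal M_i\subseteq\mathbb R^n$, initially $\{0\}$, which contains its output. Each round has two steps.*

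**(i)** *Each agent enlarges $\mathcal M_i$ by gradients $\nabla f_i(x)$ with $x\in\mathcal M_i$, any finite number of times.*

**(ii)** *Each agent adds its neighbors' subspaces to its own. In some rounds, at least $\tau$ apart, the subspace of one agent is also added to all the others.*

*All choices may be random and may depend on all the losses.*

Scalar coefficients are thus free, and a transmission may carry the sender's entire memory. Algorithm 1 and the methods of [14], started at zero, are span methods.

**Definition 9** (Separation). *Let $w\ge1$ be an integer and $q:=\lceil w/\tau\rceil$. Split time into consecutive windows of $w$ rounds. The network is $w$-separated if there are nonempty sets of agents $\mathcal S_1,\dots,\mathcal S_{2q}$ with the following property. In the first $w-1$ rounds of any window, no agent can be reached over the mesh from two different sets. Each set is considered to reach its own members.*

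**Theorem 10.** *Consider a $w$-separated network, static or time-varying. Let $\kappa\ge2$, $\varepsilon\le1/(m\kappa^2)$, and $\sigma:=2\operatorname{arcsinh}\sqrt{q/(\kappa-1)}$. In any dimension $n\ge q\,(1+\ln(1/\varepsilon)/(2\sigma))$, there are quadratic losses satisfying Assumption 1, with $L/\mu=\kappa$, on which every span method needs at least*

$$\max\Big(\frac{\sqrt{w\min(w,\tau)\,\kappa}}{16},\ \frac{w}{4\ln(9q)}\Big)\ln\frac1\varepsilon-2w \tag{6}$$

*rounds before any agent holds an $\varepsilon$-solution.*

**Corollary 10.1.** **(i)** *Every static connected graph is $\lceil R/2\rceil$-separated.* **(ii)** *On a ring with $m\ge32\tau$, (6) holds with $w=\lfloor\sqrt{m\tau/32}\rfloor$, for losses that are all $(\mu/m)$-strongly convex and $(2L/m)$-smooth.*

Suppose that $\ln(1/\varepsilon)\ge C\ln(m\kappa)$, for a large enough universal $C$. By part (i), the rate (5) is optimal among span methods on every graph. It is tight up to a universal constant when $\kappa\ge\max(2,R/\tau)$, and up to a factor $\mathcal O(\log(R/\tau))$ when $2\le\kappa<R/\tau$. By part (ii), the exponent $1/4$ remains sharp under the uniform assumptions of [14]. A network without edges is $\tau\lfloor m/2\rfloor$-separated, so the channel alone has leading factor $\Omega(\tau\sqrt{m\kappa})$.

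**Scope of the results:** Theorem 10 does not cover methods that compress vectors or mix coordinates from different agents. For $\kappa\ge q$, it requires a dimension of order $\sqrt{q\kappa}\log(1/\varepsilon)$; for a given $\tau$, this holds when $n=b\tau$ and $b$ is large enough. Optimality is claimed for rounds only. Every agent evaluates one gradient per call of `Sample`, and we have not tried to minimize that count.

## 5 From Static to Time-Varying Networks

The graph may now change in every round. Round $t$ comes with a nonnegative doubly stochastic matrix $W^t$, whose off-diagonal entries are supported on the current edges, and

$$\|W^t-\tfrac1m1_m1_m^\top\|_2\le1-1/\chi. \tag{7}$$

Each agent knows its own row of $W^t$, but not $\chi$. Only the setup and `Aggregate` change: they now use plain gossip, and the channel verifies the result.

**Theorem 11.** **(i)** *Every network satisfying (7) has aggregation time $T=\chi\ln(6m^2)$. Hence, for $\tau\le T$, Algorithm 1 achieves*

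$$\mathbb E\,N_\varepsilon=\mathcal O\Big(\big(\chi\log m+\sqrt{\chi\tau\kappa\log m}\big)\log\frac{m\chi\kappa}\varepsilon\Big).$$

**(ii)** *For all $\chi\ge10$, $m\ge\chi^4$ and $\tau\ge1$, some network satisfying (7) is $\lfloor\chi\ln(m)/40\rfloor$-separated.*

A channel with $\tau\ll\chi/\log m$ therefore overcomes the $\Omega(\chi\sqrt\kappa)$ barrier of [12]. By part (ii) and Theorem 10, the new rate is optimal in the sense of Sec. 4, including the factor $\log m$.

# Appendix

## A Proofs of Lemmas 5 and 6

### A.1 Proof of Lemma 5

We use the following result [17, 18]. In a graph on $m$ vertices, repeat this step: every remaining vertex draws a fresh uniform number, and each local minimum is selected and then removed with its neighbors. After $\mathcal O(\log m)$ steps in expectation, no vertex remains, and the selected vertices form a maximal independent set.

**Setup:** Apply this procedure to the graph that joins agents at distance at most $B$. One step takes $2B+1$ rounds: $B$ rounds of neighbor minima, $B$ rounds to announce the selection, and one global test for termination. Removed agents keep relaying.

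Call the selected agents *centers*. There are at most $P(B)$ of them, and every agent is within distance $B$ of one. In $\mathcal O(B)$ further rounds, each other agent chooses a parent that is one hop closer to the set of centers. This gives a forest of depth at most $B$.

The centers are then elected one after another, which orders them. A failure is reported as soon as more than $1+B/\tau$ have appeared.

**Aggregate:** Partial sums move up the trees for $B$ rounds, and the centers broadcast their sums in order. This returns the exact sum and $\mathbf E=0$. The cost is $B+(1+B/\tau)\,\mathcal O(\min(B,\tau))=\mathcal O(B)$ rounds.

If $B\ge R$, then $P(B)\le P(R)\le1+B/\tau$, so the setup succeeds. If in addition $B<\tau$, there is a single center. Then $d_{\mathcal G}\le2B$, and flooding succeeds. □

### A.2 Proof of Lemma 6

The case $\mathbf V=0$ is trivial, so let $s:=\|\mathbf V\|_1>0$. The three minima are independent exponentials of rate $s$. The index $I$ is independent of them, and $\mathbb P(I=i)=\|v_i\|/s$. The sum $\zeta$ of the minima has density $s^3x^2e^{-sx}/2$, so $\mathbb E\,\zeta^{-1}=s/2$ and $\mathbb E\,\zeta^{-2}=s^2/2$. Both claims follow. □

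## B Proof of Theorem 7

We first analyze a single run. If a routine fails, we continue the run, for the analysis only, as if the routine had returned an exact result at its nominal cost. This can only lengthen the run.

Convexity and smoothness give $\|\nabla f_i(y)-\nabla f_i(u)\|^2\le2L_iD_i(u,y)$. Hence $\ell_i\le L_i$ at all times. Strong convexity gives $\sum_i\ell_i\ge\mu$ in (S.0). Consequently,

$$2\mu\le M\le4L. \tag{8}$$

A rejection at least doubles $M$, so a run has at most $\log_2(2\kappa)$ rejections.

Let $h(x):=f(x)-f(x^\star)$. With the current value of $M$, define the merit function

$$V(Z):=h(u)+\frac{\|\mathbf E\|_1^2}{4M}.$$

The first lemma shows that $V$ contracts on accepted stages, even when $M$ underestimates $L$.

**Lemma 12.** *Let $Z^+=\texttt{Stage}(Z,M,J,k)$, and let $\mathcal A$ be the event that $\sum_i\ell_i\le M$ at the end of the stage. Conditionally on the past,*

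$$\mathbb E\big[1_{\mathcal A}V(Z^+)\big]\le\frac{4+64M/(k\mu)}{J^2}\,V(Z).$$

*Proof.* Put $A_j:=(j+1)(j+2)/(64M)$. Direct substitution gives

$$A_{j+1}=A_j+\eta_j,\qquad \theta_j=\frac{\eta_j}{A_{j+1}},\qquad 8M\eta_j^2\le A_j,\qquad \tfrac49\eta_{j+1}^2\le\eta_j^2. \tag{9}$$

**One inner step.** Consider step $t$ of epoch $j$. Write $y=y^t$, $\eta=\eta_j$ and $s_t=\|\mathbf V^t\|_1$. Let $z^{t-1}$ and $z^t$ be the values of $z$ before and after the step. Since $A_{j+1}y=A_ju+\eta\bar z$, convexity yields

$$\begin{aligned}A_{j+1}h(y)-A_jh(u)&\le A_j\big(\langle\nabla f(y),y-u\rangle-D(u,y)\big)+\eta\langle\nabla f(y),y-x^\star\rangle\\&=\eta\langle\nabla f(y),\bar z-x^\star\rangle-A_jD(u,y).\end{aligned}$$

Since $z^{t-1}=\bar z+\eta g$,

$$\tfrac12\|\bar z-x^\star\|^2\le\tfrac12\|z^{t-1}-x^\star\|^2-\eta\langle g,\bar z-x^\star\rangle .$$

Let $\mathbb E_t$ denote expectation over the draw in step 1(c). By Lemma 6 and $\sum_iv_i^t=\nabla f(y)-g$,

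$$\mathbb E_t\,\tfrac12\|z^t-x^\star\|^2=\tfrac12\|\bar z-x^\star\|^2-\eta\langle\nabla f(y)-g,\bar z-x^\star\rangle+\eta^2s_t^2 .$$

Adding the three relations, we obtain

$$A_{j+1}h(y)+\mathbb E_t\,\tfrac12\|z^t-x^\star\|^2\le A_jh(u)+\tfrac12\|z^{t-1}-x^\star\|^2+\eta^2s_t^2-A_jD(u,y). \tag{10}$$

Suppose that $\sum_i\ell_i\le M$ after step 1(b). By the definition of $\ell_i$ and the Cauchy–Schwarz inequality,

$$\Big(\sum_i\|\nabla f_i(y)-\nabla f_i(u)\|\Big)^2\le\Big(\sum_i\sqrt{2\ell_iD_i(u,y)}\Big)^2\le2M\,D(u,y).$$

Hence $s_t^2\le4MD(u,y)+2\|\mathbf E\|_1^2$, and (9) gives

$$2\eta^2s_t^2\le A_jD(u,y)+4\eta^2\|\mathbf E\|_1^2. \tag{11}$$

**One epoch.** For $0\le t\le k$, define the nonnegative quantity

$$\Phi_{j,t}:=\tfrac12\|z^t-x^\star\|^2+(k-t)\big(A_jh(u)+4\eta_j^2\|\mathbf E\|_1^2\big)+\sum_{t'=1}^t\big(A_{j+1}h(y^{t'})+\eta_j^2s_{t'}^2\big),$$

where $u$, $\mathbf E$ and $z^0$ are the values at the start of epoch $j$. Define $\Phi_{J,0}$ in the same way from the final values. By (10) and (11), $\mathbb E_t\Phi_{j,t}\le\Phi_{j,t-1}$ whenever $\sum_i\ell_i\le M$ after step 1(b).

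If step 2 selects the index $t$, the new residual has norm at most $s_t/3$, by (2). Averaging over this index and using the last inequality in (9), we see that the conditional mean of $\Phi_{j+1,0}$ is at most $\Phi_{j,k}$.

**The whole stage.** The indicator of $\{\sum_i\ell_i\le M\}$ never increases, and it is determined before each draw. Multiplying $\Phi$ by this indicator therefore gives a nonnegative supermartingale. Thus $\mathbb E[1_{\mathcal A}\Phi_{J,0}]\le\Phi_{0,0}$. Finally, $\frac12\|u-x^\star\|^2\le h(u)/\mu$ and the definitions of $A_j$ and $\eta_j$ give

$$\Phi_{0,0}\le\Big(\frac k{16M}+\frac1\mu\Big)V(Z),\qquad \Phi_{J,0}\ge\frac{kJ^2}{64M}\,V(Z^+).$$

This proves the lemma. □

The agents cannot evaluate $V$, but the certificate tracks it.

**Lemma 13.** *Every recorded state satisfies $\mu V(Z)\le\psi(Z)^2\le288\,L\,V(Z)$.*

*Proof.* By (4), $h(u)\le\psi^2/(2\mu)$. Also $\|\mathbf E\|_1\le\psi$. With (8), these give the first inequality. For the second, (3) gives $\psi\le\|\nabla f(u)\|+3\|\mathbf E\|_1$. Hence $\psi^2\le4Lh(u)+18\|\mathbf E\|_1^2$, and we conclude with $M\le4L$. □

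Let $J_0$ be the smallest power of two with $J_0\ge32\sqrt{1+\kappa/k}$.

**Lemma 14.** *Conditionally on the past, a phase with $J\ge J_0$ and initial $\Gamma>0$ ever ends with probability at most $1/3$.*

*Proof.* By (8), the factor in Lemma 12 is at most $1/4$. Follow $Y:=V(Z)/\Gamma$ from stage to stage. Acceptance implies $\mathcal A$ and halves $\Gamma$. Rejection doubles $\Gamma$ and does not increase $V(Z)$. Therefore

$$\mathbb E\,Y^+\le2\cdot\tfrac14Y+\tfrac12Y=Y .$$

By Lemma 13, $Y\le1/(\mu kJ^2)$ at the start of the phase, and $Y>1/(288L)$ if the phase ends. The maximal inequality for nonnegative supermartingales bounds the probability of ending by $288\kappa/(kJ^2)\le288/1024<1/3$. □

Let $N_\varepsilon$ be the first round at which a state with $\psi\le\varepsilon\mu r_0$ is recorded. By (4), the output is an $\varepsilon$-solution from then on.

**Stages in a phase.** Every phase starts with $\psi\le2\mu r_0$, because the initial state satisfies this bound. Suppose that the $p$-th accepted stage passes the progress test and finishes before $N_\varepsilon$. Since there are at most $\log_2(2\kappa)$ rejections,

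$$(\varepsilon\mu r_0)^2<\Gamma\le kJ^2(2\mu r_0)^2\cdot2\kappa\cdot2^{-p}.$$

Hence the phase has $\mathcal O(\log(kJ\kappa/\varepsilon))$ stages up to round $N_\varepsilon$, rejected ones included. Each stage costs $\mathcal O(JB)$ rounds, because $k\min(B,\tau)\le2B$.

**Rounds in a run.** By Lemma 14, the phase with $J=2^iJ_0$ starts before $N_\varepsilon$ with probability at most $3^{-i}$, for $i\ge0$. We sum over all phases and add the setup. The expected number of rounds of the run up to $N_\varepsilon$ is then

$$\mathcal O\Big(BJ_0\log\frac{mk\kappa}\varepsilon\Big)=\mathcal O\Big(\big(B+\sqrt{B\min(B,\tau)\,\kappa}\big)\log\frac{mB\kappa}\varepsilon\Big),$$

where we used $k\le B$ and $B^2/k\le B\min(B,\tau)$.

**All runs.** No failure occurs once $B\ge T$, so only budgets $B<2T$ are used. The last bound grows by a factor of at least $\sqrt2$ when $B$ doubles. Summing over the budgets proves the theorem. □

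## C Proof of Theorem 10

We take a direct sum of chains, as in [15], and split each chain between two distant groups, as in [3, 21]. The new step is Lemma 15. The mesh can merge many vectors into a single broadcast, but within one window it cannot merge progress on different chains.

**The losses.** Let $N:=\lfloor\ln(1/\varepsilon)/(2\sigma)\rfloor$. We may assume $N\ge1$, since otherwise (12) below is trivial. Label $q(N+1)$ of the coordinates as $x_{c,j}$, with $1\le c\le q$ and $0\le j\le N$. Fix $\mu>0$, and set

$$L:=\kappa\mu,\qquad \beta:=\frac{L-\mu}{4q},\qquad \gamma:=\mu+\beta(1-e^{-\sigma}).$$

For $1\le j\le N$, *link* $(c,j)$ is the function $\frac\beta2(x_{c,j-1}-x_{c,j})^2$. Link $(c,N+1)$ is $\frac\beta2(1-e^{-\sigma})x_{c,N}^2$, and later links are zero. The set $\mathcal S_{2c-1}$ owns the odd links of chain $c$, and $\mathcal S_{2c}$ owns the even ones. Let $Q_a$ be the sum of the links owned by $\mathcal S_a$. Define

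$$f_i(x):=\frac\mu{2m}\|x\|^2-\frac\gamma m\sum_{c=1}^qx_{c,0}+\begin{cases}Q_a(x)/|\mathcal S_a|,& i\in\mathcal S_a,\\0,&\text{otherwise.}\end{cases}$$

The links in $Q_a$ act on disjoint coordinates, so $Q_a$ is $2\beta$-smooth. We may take $L_i=\mu/m+2\beta/|\mathcal S_a|$ for $i\in\mathcal S_a$, and $L_i=\mu/m$ otherwise. Then $\sum_iL_i=\mu+4q\beta=L$.

The definition of $\sigma$ means that $\beta(e^\sigma-2+e^{-\sigma})=\mu$. Substituting in $\nabla f=0$ shows that $x^\star_{c,j}=e^{-\sigma j}$, with all other coordinates zero. Moreover, $r_0=\sqrt q\,\gamma/\mu<\sqrt m\,\kappa$.

The *level* of agent $i$ on chain $c$ is the largest $j$ such that $x_{c,j}\neq0$ for some $x\in\mathcal M_i$, or $0$ if there is none. If this level is at most $p$, a gradient evaluation keeps it at most $p+1$. It keeps it at most $p$ unless $i$ belongs to the owner of link $(c,p+1)$.

**Lemma 15.** *Suppose that, at the start of a window, all levels on chain $c$ are at most $p_c$, for every $c$. Then the same holds at the end of the window for some bounds $p'_c$ with $\sum_cp'_c\le\sum_cp_c+2q$.*

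*Proof.* Let $\mathcal C_a$ be the set of agents reached from $\mathcal S_a$ over the mesh so far in the window. These sets are disjoint until the last communication step of the window. Until that step, we update the numbers $p_c$ so that the following invariant holds.

> Let $\mathcal S_{a(c)}$ be the owner of link $(c,p_c+1)$. On chain $c$, the agents in $\mathcal C_{a(c)}$ have level at most $p_c+1$, and all other agents have level at most $p_c$.

*Gradient evaluations* preserve the invariant. The agents in $\mathcal S_{a(c)}$ do not own link $(c,p_c+2)$. The other owners of chain $c$ lie outside $\mathcal C_{a(c)}$ and do not own link $(c,p_c+1)$. The remaining agents own no link of chain $c$.

*Mesh exchanges* preserve the invariant, by the definition of $\mathcal C_a$.

In a *broadcast*, the sender lies in at most one set $\mathcal C_a$. So its level exceeds $p_c$ on at most one chain $c$. We increase that $p_c$ by one. All levels on that chain are then at most the new $p_c$, and the invariant holds again.

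A window contains at most $\lceil w/\tau\rceil=q$ broadcasts, so $\sum_cp_c$ grows by at most $q$. After the last communication step, all levels on chain $c$ are still at most $p_c+1$. We take these values as $p'_c$, which adds another $q$. □

After $t$ rounds, Lemma 15 gives a chain $c$ on which all levels are at most $2\lceil t/w\rceil$. If this number is smaller than $N$, every available point $x$ has $x_{c,N}=0$. Then

$$\|x-x^\star\|\ge e^{-\sigma N}\ge\sqrt\varepsilon>\varepsilon r_0 ,$$

where the last inequality uses $\varepsilon\le1/(m\kappa^2)$. An $\varepsilon$-solution therefore requires $2\lceil t/w\rceil\ge N$, which implies

$$t\ge\frac{w}{4\sigma}\ln\frac1\varepsilon-2w. \tag{12}$$

Since $\kappa\ge2$, we have $\sigma\le2\sqrt{2q/\kappa}$ and $\sigma\le2\ln(1+2\sqrt q)\le\ln(9q)$. Also $w^2/q\ge w\min(w,\tau)/2$. Substituting these bounds in (12) gives (6). □

## D Proof of Corollary 10.1

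**(i)** There are $1+\lceil R/\tau\rceil$ agents at pairwise distance at least $R$. For $R=1$, any two agents will do. For $R\ge2$, the minimality of $R$ gives $\tau(P(R-1)-1)\ge R$.

Let $w=\lceil R/2\rceil$. Then $2q=2\lceil R/(2\tau)\rceil\le1+\lceil R/\tau\rceil$, so we can take $2q$ of these agents as singleton sets $\mathcal S_a$. The balls of radius $w-1$ around them are disjoint, because $2(w-1)<R$.

**(ii)** Here $w\ge\tau$, so $q\le2w/\tau$ and $m/(2q)\ge m\tau/(4w)\ge8w$. Cut the ring into $2q$ arcs of at least $\lfloor m/(2q)\rfloor$ agents each. Let $\mathcal S_a$ be the $a$-th arc without its first $w$ and last $w$ agents.

These sets show that the ring is $w$-separated, and $|\mathcal S_a|\ge m/(2q)-3w\ge m/(4q)$. The losses of Appendix C are then $(\mu/m)$-strongly convex, with $L_i\le\mu/m+8q\beta/m\le2L/m$. □

## E Proof of Theorem 11

### E.1 Proof of part (i)

By (7), any product of at least $T$ gossip matrices is within $1/(6m^2)$ of $\frac1m1_m1_m^\top$ in spectral norm. All its entries are thus positive, so flooding succeeds when $B\ge T$.

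**Setup:** The agents elect a leader and gossip its indicator vector for $B$ rounds. They then compute the smallest and the largest entry. The interval between these always contains $1/m$. If it contains no other reciprocal of a positive integer, the agents have learned $m$. Otherwise they report a failure. For $B\ge T$, all entries are within $1/(6m^2)$ of $1/m$, so the setup succeeds.

**Aggregate:** The agents compute $\nu:=\max_i\|v_i\|$ and gossip $\mathbf V$ for $B$ rounds. This produces vectors $v'_i$ with the same sum. The leader broadcasts its vector $v'$, and the agents set $c=mv'$ and $e_i=v_i'-v'$. They report a failure unless $m\max_i\|e_i\|\le\nu/3$, and this condition implies (2).

For $B\ge T$, each $v_i'$ is within $\sqrt m\,\nu/(6m^2)$ of the mean. Hence $\|e_i\|\le\nu/(3m)$, and the test is passed. The rate now follows from Theorem 7. □

### E.2 Proof of part (ii)

Let $\delta:=10/\chi\le1$, $w:=\lfloor\chi\ln(m)/40\rfloor\ge1$ and $q:=\lceil w/\tau\rceil$. At the start of each window, set $\mathcal C_a=\mathcal S_a=\{a\}$ for $a=1,\dots,2q$.

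In each round, let $\mathcal U$ be the set of agents outside all the $\mathcal C_a$. Choose disjoint sets $\mathcal N_a\subseteq\mathcal U$ with $|\mathcal N_a|=\lceil\delta|\mathcal C_a|\rceil$. Let $\Pi_1$ average within each block $\mathcal C_a\cup\mathcal N_a$, and let $\Pi_2$ average within $\mathcal U$. Both act as the identity elsewhere. The round uses the matrix $W=(\Pi_1+\Pi_2)/2$ and the graph given by its support. After the round, replace each $\mathcal C_a$ by $\mathcal C_a\cup\mathcal N_a$.

The sets $\mathcal C_a$ remain disjoint, and $\mathcal C_a$ contains every agent reached from $\mathcal S_a$. So the network is $w$-separated. Two facts remain to be checked.

**There are enough agents.** Each round multiplies $|\mathcal C_a|+1/\delta$ by at most $1+\delta$. Within a window, therefore, $|\mathcal C_a|\le\chi e^{\delta w}\le\chi m^{1/4}$. Since $2q\le\chi\ln(m)/20$ and $\chi^2\le\sqrt m$, the construction uses at most $m^{3/4}\ln(m)/20\le m$ agents.

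**Condition (7) holds.** The matrix $W$ is nonnegative, symmetric, doubly stochastic and positive semidefinite. Take $x\in\mathbb R^m$ with $x\perp1_m$. Let $\bar x$ be its mean over $\mathcal U$, and $\bar x_a$ its mean over $\mathcal C_a\cup\mathcal N_a$. Then

$$|\mathcal N_a|(\bar x_a-\bar x)^2\le2\sum_{i\in\mathcal N_a}\big((x_i-\bar x_a)^2+(x_i-\bar x)^2\big).$$

Using $|\mathcal C_a|\le|\mathcal N_a|/\delta$, we obtain

$$\begin{aligned}\sum_{i\in\mathcal C_a}(x_i-\bar x)^2&\le2\sum_{i\in\mathcal C_a}(x_i-\bar x_a)^2+2|\mathcal C_a|(\bar x_a-\bar x)^2\\&\le\frac4\delta\Big(\sum_{i\in\mathcal C_a\cup\mathcal N_a}(x_i-\bar x_a)^2+\sum_{i\in\mathcal N_a}(x_i-\bar x)^2\Big).\end{aligned}$$

We sum over $a$ and add the terms with $i\in\mathcal U$. This gives

$$\|x\|^2\le\sum_{i=1}^m(x_i-\bar x)^2\le\frac5\delta\,x^\top(2I-\Pi_1-\Pi_2)\,x=\chi\,x^\top(I-W)\,x .$$

Hence the eigenvalues of $W$ on $1_m^\perp$ lie in $[0,1-1/\chi]$, which is (7). □
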